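# Nearly Linear VC Dimension Bounds for Product Unit Networks on Perturbed Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A network with $W$ weights and one hidden layer of $h$ product units is known to have Vapnik-Chervonenkis (VC) dimension $O((hW)^2)$ on nonnegative inputs. We lower this to $O(W\log h)$ on finite sets of positive inputs that have undergone a slight random perturbation. The weights are unrestricted and may be chosen after the perturbation, and no margin is required. The precision, the size of the domain and the failure probability enter only through a double logarithm, and the order $W\log h$ is optimal. For unperturbed worst-case inputs we do not lower the order $(hW)^2$, but we show that it holds without the assumption of nonnegativity.

## 1 Introduction

Product units, proposed by Durbin and Rumelhart (1989), compute monomials whose exponents are adjustable real numbers. They are usually arranged in a single hidden layer below a summing unit. The number of examples needed to train such a network is governed by its VC dimension (see Anthony and Bartlett, 1999).

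For $h$ product units and $W$ weights, Schmitt (2000, Theorem 1) obtained the upper bound $(hW)^2+8hW\log(3W)$ on nonnegative inputs (see also Schmitt, 2002). His proof uses the method of Karpinski and Macintyre (1997), and the square comes from the fewnomial bound of Khovanskii (1991). The quadratic exponent is still present in the best published fewnomial bound (Bihan and Sottile, 2007; see Bihan, 2026, for the current state).

Two earlier results suggest that most inputs behave much better. Bartlett and Williamson (1996) proved the bound $O(W\log(WD))$ for two-layer sigmoidal networks on integer inputs of size at most $D$. Their substitution also works for product units if the logarithms of the inputs lie on a grid. Sontag (1997) showed, for a broad class of analytic networks, that some nonempty open set of $(2W+2)$-tuples of inputs contains no shattered tuple. Neither result says how rare large shattered sets are.

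We prove that they are doubly exponentially rare. Following the smoothed analysis of Spielman and Teng (2004), we start from an arbitrary finite set of positive inputs and perturb it at random. With high probability the VC dimension on the resulting domain is $O(W\log(h+L))$. Here $L$ is logarithmic in the precision, in the size of the domain and in the inverse failure probability.

There is also a deterministic consequence. If a subset of $[e^{-T},e^T]^n$ remains shattered under relative input errors of size $\varepsilon$, then it has $O(W\log(h+\log(2+nT/\varepsilon)))$ elements. Rounding to a grid and arguing as Bartlett and Williamson do would give $\log(T/\varepsilon)$ where we have $\log\log(T/\varepsilon)$.

These results fall short of a smaller order for the worst case over all real input sets. There our only contribution is to remove the restriction to nonnegative inputs.

Section 2 fixes the definitions and lists the results we use. The upper bounds are proved in Section 3, and Section 4 shows that their order is correct. Section 5 states what remains open.

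## 2 Product Unit Networks and Perturbed Domains

Let $\mathcal N$ be a network with $n$ inputs, one hidden layer of $h\ge1$ product units and a linear output unit. The hidden units need not be connected to all inputs. We write $W$ for the number of weights, including the bias, and put $p=h+1$, so that $2\le p\le W$. On an input $x\in(0,\infty)^n$, with $y=\ln x$ taken componentwise, the network computes

$$f(y)=\sum_{j=0}^h v_je^{w_j\cdot y},\qquad w_0=0 .$$

It outputs 1 if $f(y)\ge0$ and 0 otherwise. A finite set is *shattered* if suitable weights produce each of its dichotomies. The *VC dimension on a domain* is the largest size of a shattered subset of that domain. The symbol $\log$ denotes the binary logarithm, and all implied constants are absolute.

A random vector is *isotropic log-concave* if it has a log-concave density, mean zero and identity covariance.

**Definition.** The points $x_1,\dots,x_M$ form a *random domain of spread $R$* if

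$$\ln x_i=\Phi(\theta_i+\xi_i),\qquad i=1,\dots,M .$$

Here $\Phi:\mathbb R^d\to\mathbb R^n$ is a fixed affine map, the $\theta_i$ are fixed vectors of Euclidean norm at most $R$, and the $\xi_i$ are independent and isotropic log-concave.

Spread 0 covers independent samples from any distribution under which $\ln x$ is log-concave. Examples are log-normal distributions and uniform distributions on boxes in the positive orthant.

For a second example, take arbitrary points of $[e^{-T},e^T]^n$. Multiply each component of each point by its own factor $e^s$, with $s$ uniform in $[-\varepsilon,\varepsilon]$. This gives a random domain of spread $\sqrt{3n}\,T/\varepsilon$.

We call a set *$\varepsilon$-stably shattered* if its points remain distinct and shattered for every choice of such factors in $[e^{-\varepsilon},e^{\varepsilon}]$. The weights may depend on the factors. Every shattered set of positive inputs is $\varepsilon$-stably shattered for some $\varepsilon>0$, because a small increase of the bias makes all inequalities strict.

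We use three known facts.

**(A)** If $s\ge l$, then $s$ real polynomials of degree at most $D\ge1$ in $l$ variables have at most $(8eDs/l)^l$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; in this form, Goldberg and Jerrum, 1995).

**(B)** Orthogonal projections of isotropic log-concave vectors are isotropic log-concave. Such a vector $\xi$ in $\mathbb R^q$ has density at most $2^{8q}q^{q/2}$, and $\Pr(|\xi|>s\sqrt q)\le e^{1-s}$ for $s>1$ (Lovász and Vempala, 2007, Section 5).

**(C)** By Descartes' rule, a nonzero real exponential sum in one variable with at most $p+1$ terms has at most $p$ real zeros. Apply this to $g\pm\gamma$, where $g$ has at most $p$ terms. It follows that the part of a closed interval on which $|g|\le\gamma$ is a union of at most $2p$ intervals, some of which may be points.

## 3 Upper Bounds

We begin with the main result.

**Theorem 1.** *There is a constant $c$ with the following property. Let $\mathcal N$ have one hidden layer of $h$ product units and $W$ weights. Let $\mathcal X$ be a random domain of spread $R$ with $M\ge W$ points, let $0<\delta<1$, and put*

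$$L=\log\frac{(R+2)M}{\delta W}.$$

*With probability at least $1-\delta$, the network induces at most*

$$\big((h+L)^c\,m/W\big)^{4W}$$

*dichotomies on every subset of $\mathcal X$ with $m\ge W$ elements. In that event its VC dimension on $\mathcal X$ is $O(W\log(h+L))$.*

The plan is to replace the network by a test that uses only polynomial inequalities. The test may abstain, but it never errs. We show that, whatever the weights are, it abstains on fewer than $5W$ points of $\mathcal X$.

The main obstacle is that units with nearly equal exponents can cancel to an arbitrary degree. We therefore group them into clusters and measure all errors relative to the size of a cluster after cancellation. The first lemma deals with a single cluster. Its second part is a crude form of Turán's lemma (see Nazarov, 1994).

**Lemma 2.** *Let $s_1,\dots,s_p\in[-1,1]$ and $a_1,\dots,a_p\in\mathbb R$, and put $\mu=\max_{0\le l<p}|\sum_ja_js_j^l|$.*

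*(a) Every smooth function $\varphi$ satisfies*

$$\Big|\sum_ja_j\varphi(s_j)\Big|\le e^2\mu\,\max_{l<p}\max_{[-1,1]}|\varphi^{(l)}| .$$

*(b) If $g(t)=\sum_ja_je^{s_jt}$ satisfies $|g|\le\gamma$ on a subinterval of $[0,1]$ of length $\ell>0$, then $\mu\le(32^p/\ell)^p\gamma$.*

*Proof.* (a) At the points $s_j$ the function $\varphi$ agrees with its Newton interpolation polynomial

$$\sum_{l<p}\varphi[s_1,\dots,s_{l+1}]\prod_{i\le l}(s-s_i).$$

The divided difference of order $l$ is at most $\max|\varphi^{(l)}|/l!$ in absolute value. The absolute values of the coefficients of the product add up to at most $2^l$. The claim follows from $\sum_l2^l/l!\le e^2$.

(b) Inside the given interval choose a closed interval $J$ of length $\ell'=2^{-p-1}\ell$. Put $\nu=\max_{l<p}\max_J|g^{(l)}|$. Since $\prod_j(d/dt-s_j)g=0$, all derivatives of order at most $p$ are bounded by $2^p\nu$ on $J$.

For $l<p$, the finite difference of order $l$ with step $\ell'/p$ yields a point of $J$ where $|g^{(l)}|\le(2p/\ell')^l\gamma$. Hence $\nu\le(2p/\ell')^p\gamma+\ell'2^p\nu$, and so $\nu\le2(2p/\ell')^p\gamma$.

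Fix $t_0\in J$ and $l<p$. We apply (a) to the coefficients $a_je^{s_jt_0}$, whose moments are the derivatives of $g$ at $t_0$, and to $\varphi(s)=s^le^{-st_0}$. The derivatives of $\varphi$ of order less than $p$ are bounded by $ep^p$. Therefore

$$\mu\le e^3p^p\nu\le2e^3(2^{p+2}p^2/\ell)^p\gamma\le(32^p/\ell)^p\gamma .\qquad\square$$

The lemma also covers sums with fewer than $p$ terms, since zero coefficients can be added.

Next we show that different clusters rarely cancel each other. Let $B$ be the closed unit ball of $\mathbb R^q$, where $1\le q\le p$, and let

$$F(z)=\sum_{j=0}^hc_je^{\lambda_j\cdot z}.$$

Join $j$ and $k$ if $|\lambda_j-\lambda_k|\le1/(2p)$, and call the connected components *clusters*. For a cluster $C$ define

$$\lambda_C=\lambda_{\min C},\qquad g_C(z)=\sum_{j\in C}c_je^{(\lambda_j-\lambda_C)\cdot z},\qquad A_C=\max_B|g_C| .$$

Then $|\lambda_j-\lambda_C|\le1/2$ for $j\in C$. No bound is assumed on the $\lambda_j$ themselves.

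In the following proof, the passage to a ray is the device of Brudnyi and Ganzburg (1973). Zero counts such as (C) were combined with Turán's lemma by Friedland and Yomdin (2013).

**Lemma 3.** *Let $0<\eta<1$ and $\gamma=(\eta/p)^{25p^2}$. For every cluster $C$ with $A_C>0$, the set*

$$E=\{z\in B:\ |F(z)|\le\gamma A_Ce^{\lambda_C\cdot z}\}$$

*has volume at most $\eta\operatorname{vol}(B)$.*

*Proof.* Dividing $F$ by $A_Ce^{\lambda_C\cdot z}$, we may assume $\lambda_C=0$ and $A_C=1$. Suppose that $E$ has relative volume greater than $\eta$.

We first choose a direction that separates $C$ from the other clusters. Let $G$ be a standard Gaussian vector in $\mathbb R^q$. For $j\in C$ and $k\notin C$ we have $|\lambda_j-\lambda_k|>1/(2p)$, so the event $|(\lambda_j-\lambda_k)\cdot G|<1/(4p^3)$ has probability less than $1/(2p^2)$. Also $\Pr(|G|>2p)\le1/8$. Normalizing a nonzero $G$ that avoids all these events, we obtain a unit vector $\omega$ with

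$$|(\lambda_j-\lambda_k)\cdot\omega|\ge\sigma:=1/(8p^4)\qquad(j\in C,\ k\notin C).$$

Put $\tau=\eta/(2p^4)$. Let $E'$ consist of those $z$ for which the segment from $z$ to $z+p^2\tau\omega$ lies in $E$. By (C), the set $E\setminus E'$ meets each line parallel to $\omega$ in length at most $2p^3\tau$. The projection of $B$ along $\omega$ has $(q-1)$-dimensional volume at most $(q/2)\operatorname{vol}(B)$, because $B$ contains the double cone over it. Thus $E\setminus E'$ has relative volume at most $p^4\tau=\eta/2$, and $E'$ has relative volume greater than $\eta/2$.

We now filter out the other clusters. Let $\zeta_j=e^{\tau\lambda_j\cdot\omega}$ and

$$Q(X)=\sum_iQ_iX^i=1-\prod_{j\in C}\Big(1-\prod_{k\notin C}\frac{X-\zeta_k}{\zeta_j-\zeta_k}\Big).$$

This polynomial has degree at most $p^2$. It equals 1 at $\zeta_j$ for $j\in C$ and 0 at $\zeta_k$ for $k\notin C$. Consequently

$$g_C(z)=\sum_iQ_i\,F(z+i\tau\omega).$$

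For $j\in C$ we have $\zeta_j\ge1/2$. Using $\coth u\le1+1/u$, we get for $k\notin C$

$$\frac{1+\zeta_k}{|\zeta_j-\zeta_k|}\le2\,\frac{\zeta_j+\zeta_k}{|\zeta_j-\zeta_k|}\le2\coth\frac{\sigma\tau}2\le\frac6{\sigma\tau}=\frac{96p^8}\eta=:H .$$

Hence $\sum_i|Q_i|\le1+(1+H^p)^p\le(2H)^{p^2}$, and so $|g_C|\le\gamma_1:=(2H)^{p^2}\gamma$ on $E'$.

Finally, choose $z_0\in B$ with $|g_C(z_0)|=1$. Integration in polar coordinates about $z_0$ gives a point $z_1\in B$ such that the set

$$I=\{t\in[0,1]:z_0+t(z_1-z_0)\in E'\}$$

satisfies $\int_Iqt^{q-1}dt\ge\eta/2$. In particular, $I$ has measure at least $\eta/(2p)$.

The function $t\mapsto g_C(z_0+t(z_1-z_0))$ is an exponential sum with exponents in $[-1,1]$. By (C), it is bounded by $\gamma_1$ in absolute value on an interval of length $\eta/(4p^2)$. Lemma 2(b) now gives

$$1=|g_C(z_0)|\le\Big(\frac{32^p\cdot4p^2}{\eta}\Big)^p\Big(\frac{192p^8}\eta\Big)^{p^2}\gamma<\Big(\frac{2^{15}p^{10}}{\eta^2}\Big)^{p^2}\gamma\le1,$$

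a contradiction. $\square$

We can now define the test. A *description* consists of exponents $w_j$ admitted by $\mathcal N$, real numbers $a_j,b_j$ for $0\le j\le h$, and a partition of $\{0,\dots,h\}$ into classes. It represents the function

$$f(y)=\sum_ja_je^{u_j},\qquad u_j=w_j\cdot y+b_j .$$

For a class $C$ write $u_C=u_{\min C}$, and let $u^*=\max_Cu_C$. Fix an integer $K\ge1$, called the *precision*, and set

$$D=p+8(K+1),\qquad\beta=pe^{3-K},\qquad\Lambda=66p^3D .$$

Let $\exp_D$ be the Taylor polynomial of degree $D$ of the exponential function at 0. On input $y$ the test proceeds as follows.

1. It abstains if $|u_j-u_C|>1$ for some class $C$ and some $j\in C$. It also abstains if $|\sum_{j\in C}a_j(u_j-u_C)^l|>1$ for some $C$ and some $0\le l<p$.
2. Otherwise it computes
$$P=\sum_{C:\ u_C\ge u^*-K}\ \sum_{j\in C}a_j\exp_D(u_j-u^*).$$
It answers 1 if $P>\beta$, answers 0 if $P<-\beta$, and abstains if $|P|\le\beta$.

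**Lemma 4.** *(a) If the test answers, its answer is the network output for $f$. If it abstains in step 2, then $|f(y)|\le2\beta e^{u^*}$.*

*(b) On any $m\ge W$ points, the test produces at most $(\Lambda m/W)^{4W}$ vectors of answers and abstentions as the description varies.*

*Proof.* (a) It suffices to show that $|e^{-u^*}f(y)-P|\le\beta$ once step 1 is passed. Fix a class $C$ and put $\Delta=u_C-u^*\le0$. Its contribution to the difference is $\sum_{j\in C}a_j\varphi(u_j-u_C)$, where $\varphi$ is as follows.

If $\Delta<-K$, then $\varphi(s)=e^{s+\Delta}$. All its derivatives are at most $e^{1-K}$ on $[-1,1]$.

If $\Delta\ge-K$, then $\varphi(s)=(\exp-\exp_D)(s+\Delta)$, and $s+\Delta\in[-K-1,1]$. For $l<p$ put $k=D-l+1\ge8(K+1)$. Taylor's theorem gives

$$|\varphi^{(l)}(s)|\le e\,(K+1)^k/k!\le e\,(e/8)^k\le e^{1-K}.$$

In both cases Lemma 2(a) bounds the contribution by $e^{3-K}$. There are at most $p$ classes.

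(b) There are at most $p^p$ partitions. Fix one of them. A description then has $W+p\le2W$ real parameters.

First record at every point the signs of $u_j-u_k$, $u_j-u_k-1$ and $u_j-u_k-K$ for all $j,k$. These are at most $3p^2m$ affine functions of the parameters. Their signs decide the first condition of step 1, identify a class attaining $u^*$, and determine which classes occur in $P$.

Given these signs, the remaining decisions depend on at most $(2p^2+2)m\le3p^2m$ fixed polynomials of degree at most $D+1$. By (A), each of the two stages has at most $(66p^2Dm/W)^{2W}$ outcomes. Since $p^p\le p^{4W}$, the claim follows. $\square$

From now on the map $\Phi$ and the vectors $\theta_i$ of the random domain are fixed. Call a weight vector *regular* if it is rational and no nonempty partial sum of $\sum_jv_je^{w_j\cdot\Phi(0)}$ vanishes.

Regular weight vectors induce all dichotomies that $\mathcal N$ induces on a finite set. Indeed, after a small increase of the bias the dichotomy is constant on an open set of weights, and the weights with a vanishing partial sum form a closed nowhere dense set. There are only countably many regular weight vectors, so all events below are measurable.

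**Lemma 5.** *For $0<\alpha<1$ there is a precision $K=O(p^3\log(p(R+2)/\alpha))$ with the following property. The function computed with any regular weight vector has a description, not depending on the $\xi_i$, such that for each $i$ the test abstains on $\ln x_i$ with probability at most $\alpha$.*

*Proof.* Put

$$\rho=R+\sqrt p\,\big(1+\ln(2/\alpha)\big),\qquad\eta=\frac{\alpha}{2p\,(2^9p\rho)^p},\qquad\gamma=(\eta/p)^{25p^2}.$$

Let $K$ be the least positive integer with $2\beta\cdot32^{p^2}\le\gamma$. It has the stated order, because $\log(p/\eta)=O(p\log(p(R+2)/\alpha))$.

Given regular weights, define $\lambda_j\in\mathbb R^d$ and $c_j\in\mathbb R$ by

$$w_j\cdot(\Phi(\theta)-\Phi(0))=\lambda_j\cdot\theta/\rho,\qquad c_j=v_je^{w_j\cdot\Phi(0)} .$$

Choose a subspace of dimension $q$, with $1\le q\le p$, that contains all $\lambda_j$. Identify it isometrically with $\mathbb R^q$, and let $z$ be the orthogonal projection of $\theta/\rho$ onto it. Then $f(\Phi(\theta))=F(z)$ in the notation of Lemma 3. Regularity gives $A_C\ge|g_C(0)|>0$ for each cluster.

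We use the clusters as classes. For $j\in C$ we set

$$a_j=\frac{c_j}{32^{p^2}A_C},\qquad b_j=\ln(32^{p^2}A_C)-w_j\cdot\Phi(0).$$

This description represents $f$. At $y=\Phi(\theta)$ it satisfies

$$u_j-u_C=(\lambda_j-\lambda_C)\cdot z,\qquad e^{u_C}=32^{p^2}A_Ce^{\lambda_C\cdot z}.$$

Suppose that $z\in B$. Then $|u_j-u_C|\le1/2$. Lemma 2(b), applied to $t\mapsto g_C(tz)$ on $[0,1]$, shows that the sums in step 1 have absolute value at most 1. So step 1 is passed. If the test abstains in step 2, then Lemma 4(a) and the choice of $K$ give $|F(z)|\le\gamma A_Ce^{\lambda_C\cdot z}$ for some $C$. By Lemma 3, such points $z$ fill a volume of at most $p\eta\operatorname{vol}(B)\le2^pp\eta$.

Now take $\theta=\theta_i+\xi_i$. By (B), the point $z$ lies outside $B$ with probability at most $\alpha/2$, and its density is at most $(2^8p\rho)^p$. The probability of an abstention is therefore at most $\alpha/2+p\eta(2^9p\rho)^p=\alpha$. $\square$

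It remains to treat all weight vectors at once. We do this by symmetrization with a large second sample, as in Komlós et al. (1992).

*Proof of Theorem 1.* Let $t=M/W$ and $k=5W$, and let $N\ge2$ be an integer to be chosen later. Apply Lemma 5 with $\alpha=1/N$. Each regular weight vector then determines a set $U\subseteq\mathbb R^n$ on which its test abstains, and $\Pr(\ln x_i\in U)\le1/N$ for all $i$. Let $\mathcal E$ be the event that one of these sets contains at least $k$ of the points $\ln x_i$.

We generate the domain in two steps. First we draw an $M\times N$ array of independent points, those in row $i$ having the distribution of $\ln x_i$. Then we select one entry from each row, uniformly and independently. Let $\mathcal E'$ be the event that there are a set $U$ and $k$ rows such that

- the selected entries of these rows all lie in $U$, and
- these rows together have at most $3k$ entries in $U$.

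Condition on the positions and values of the selected entries, and suppose that $\mathcal E$ holds. Fix a set $U$ and $k$ rows that witness it. The expected number of unselected entries of these rows in $U$ is less than $k$. By Markov's inequality there are at most $2k$ of them with probability at least $1/2$. Hence $\Pr(\mathcal E)\le2\Pr(\mathcal E')$.

Now condition on the array instead. By Lemma 4(b), the sets $U$ have at most $(\Lambda tN)^{4W}$ traces on it. There are at most $(eM/k)^k\le t^k$ choices of $k$ rows. Suppose that $k$ given rows have at most $3k$ entries in a given trace. By the inequality of arithmetic and geometric means, their selected entries all lie in that trace with probability at most $(3/N)^k$. Thus

$$\Pr(\mathcal E)\le2(\Lambda tN)^{4W}(3t/N)^{5W}=2\big(3^5\Lambda^4t^9/N\big)^W .$$

Put $Y=p(R+2)t/\delta\ge4$ and $N=\lceil Y^{c_0}\rceil$, where $c_0\ge1$. Lemma 5 gives $\Lambda=O(c_0p^6\log Y)$, so

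$$3^5\Lambda^4t^9/N=O\big(c_0^4\,Y^{37-c_0}\big).$$

For a sufficiently large absolute constant $c_0$ this is at most $1/(2Y)\le\delta/2$. Then $\Pr(\mathcal E)\le\delta$. Moreover $\log Y=\log p+L$ and $h+L\ge2$, so $3\Lambda\le(h+L)^c$ for an absolute constant $c$.

Suppose that $\mathcal E$ does not occur, and let $S\subseteq\mathcal X$ have $m\ge W$ elements. By Lemma 4(a), each dichotomy of $S$ induced by $\mathcal N$ is determined by a vector of test results together with the outputs at fewer than $5W$ abstentions. The number of dichotomies is therefore at most

$$2^{5W}(\Lambda m/W)^{4W}\le\big((h+L)^c\,m/W\big)^{4W}.$$

If $S$ is shattered, then $s=m/W$ satisfies $s\le4c\log(h+L)+4\log s$. Since $4\log s\le s/2+9$, we obtain $m\le(8c+18)W\log(h+L)$. $\square$

Because $\delta$ enters through two logarithms, large shattered sets are extremely rare. This in turn gives a statement with no randomness in it.

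**Corollary 6.** *There is a constant $c_1$ such that the following holds.*

*(a) If $m\ge c_1W\log(h+\log(R+2))$, then a random domain of spread $R$ with $m$ points is shattered by $\mathcal N$ with probability at most $2^{-2^{m/(c_1W)}}$.*

*(b) Every subset of $[e^{-T},e^T]^n$ that is $\varepsilon$-stably shattered by $\mathcal N$ has $O(W\log(h+\log(2+nT/\varepsilon)))$ elements.*

*Proof.* (a) Let $s=m/(c_1W)\ge1$, and apply Theorem 1 with $M=m$ and $\delta=2^{-2^s}$. Then

$$h+L=h+\log(R+2)+\log(c_1s)+2^s\le(3+\log c_1)2^s .$$

With probability at least $1-\delta$, the VC dimension on the domain is thus $O(W(s+\log(3+\log c_1)))$. For large $c_1$ this is less than $m=c_1sW$.

(b) Uniform perturbation, as in Section 2, turns the set into a random domain of spread $\sqrt{3n}\,T/\varepsilon$. This domain is shattered with probability 1, so the hypothesis of (a) must fail. $\square$

In particular, a shattered set whose size has order $(hW)^2$ could tolerate only errors with $\varepsilon/T\le n\,2^{-2^{\Omega(h^2W)}}$.

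The count in Theorem 1 also applies when the connections are not fixed in advance. For networks whose inputs have fan-out at most $r$, Schmitt (2000, Theorems 3 and 4) gave bounds of order $(rn)^4$.

**Corollary 7.** *Let $\mathcal P$ be the class of all networks with $n$ inputs of fan-out at most $r$ and one hidden layer of product units. Let $\mathcal X$, $\delta$ and $L$ be as in Theorem 1, with $W=2rn+1$. With probability at least $1-\delta$, the VC dimension of $\mathcal P$ on $\mathcal X$ is $O(rn\log(rn+L))$.*

*Proof.* By adding zero weights we may assume that there are $h=rn$ hidden units and that each input feeds exactly $r$ of them. There are at most $h^h$ such architectures, each with $W$ weights. Apply Theorem 1 to each of them with failure probability $\delta h^{-h}$. On $m\ge W$ points they then induce at most

$$h^h\big((h+L+h\log h)^c\,m/W\big)^{4W}$$

dichotomies in total. Comparison with $2^m$ gives the claim as before. $\square$

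The last result of this section concerns worst-case inputs of either sign. Durbin and Rumelhart (1989) treat negative inputs by taking the real part of the product. A unit then outputs

$$\prod_l|x_l|^{w_l}\cdot\cos\Big(\pi\sum_{l:\,x_l<0}w_l\Big),$$

and we let it output 0 if one of its inputs is 0. Schmitt (2000) excludes negative inputs because a cosine can make the VC dimension infinite. A short argument shows that this cannot happen with one hidden layer.

**Theorem 8.** *With this convention, a network with one hidden layer of $h$ product units and $W$ weights has VC dimension $O((hW)^2)$ on all of $\mathbb R^n$.*

*Proof.* We use Theorem 8.14 of Anthony and Bartlett (1999). It concerns classes with $d$ real parameters that are computed by at most $t$ arithmetic operations, comparisons and exponentiations, of which at most $q\ge1$ are exponentiations. Such a class has VC dimension $O((dq)^2+dqt)$.

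Encode each input component by its sign and, if it is nonzero, by $\ln|x_l|$. For each exponent $w$, treat the real and imaginary parts of $e^{i\pi w}$ as two further free parameters. This can only enlarge the class.

The cosine factor of a unit is the real part of the product of the numbers $e^{i\pi w_l}$ over its negative inputs, so it needs only arithmetic and comparisons. The other factor needs one exponentiation. Thus $d\le3W$, $q=h$ and $t=O(W)$. $\square$

## 4 Lower Bounds

Lower bounds of order $nh\log h$ are known for threshold networks (Sakurai, 1993; see also Maass, 1994) and for unions of half-spaces (Csikós et al., 2019). Schmitt (2002) gave superlinear bounds for product unit networks with two hidden layers. We need a version that withstands perturbation. It follows from the familiar idea, used in the constructions for threshold networks, of storing permutations in the weights.

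**Proposition 9.** *Let $h\ge8$ and $n\ge2\log h$, and put $T=h^2$ and $\varepsilon=1/(8nh^2)$. The fully connected network with $n$ inputs and $h$ product units $\varepsilon$-stably shatters a subset of $[e^{-T},e^T]^n$ with $\Omega(W\log h)$ elements.*

*Proof.* At the cost of a constant factor we may assume $h=2^k$ with $k\ge3$. Reserve $k$ coordinates, and form $J=\lfloor(n-k)/3\rfloor\ge n/12$ blocks of three from the others.

For $b\le J$, $a\in\{1,\dots,h\}$ and $i\le k$, define a point $y(b,a,i)$. It has the entries $(1,a,a^2)$ in block $b$, the entry 1 in the $i$-th reserved coordinate, and zeros elsewhere. These $m=Jhk$ points are the logarithms of our inputs.

Index the hidden units by $\sigma\in\{0,1\}^k$, choose bijections $\pi_1,\dots,\pi_J:\{0,1\}^k\to\{1,\dots,h\}$, and let $\kappa=4\ln(2h)$. Give unit $\sigma$ the exponents

$$\kappa\big(-\pi_b(\sigma)^2-\tfrac12,\ 2\pi_b(\sigma),\ -1\big)$$

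in block $b$, the exponents $\kappa\sigma$ in the reserved coordinates, and 0 elsewhere. Then

$$w_\sigma\cdot y(b,a,i)=\kappa\big(\sigma_i-\tfrac12-(a-\pi_b(\sigma))^2\big).$$

This equals $\kappa/2$ if $\pi_b(\sigma)=a$ and $\sigma_i=1$, and it is at most $-\kappa/2$ otherwise. All exponents are at most $2h^2\kappa$ in absolute value, so a perturbation of size $\varepsilon$ changes the value by at most $\kappa/4$.

With output weights 1 and bias $-1$, the network therefore outputs the $i$-th bit of $\pi_b^{-1}(a)$ at every perturbation of $y(b,a,i)$. Different bijections give different dichotomies, and their number is $(h!)^J\ge2^{m/2}$. Since $\sum_{i\le m/10}\binom mi<2^{m/2}$, Sauer's lemma yields more than $m/10$ points that are shattered by these dichotomies. $\square$

For $2\log h\le n\le2^h$ and these values of $T$ and $\varepsilon$, Corollary 6(b) gives the upper bound $O(W\log h)$. So the largest $\varepsilon$-stably shattered set has size $\Theta(W\log h)$. The same example shows that the order $W\log h$ in Theorem 1 cannot be lowered.

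## 5 Conclusions

On perturbed positive inputs, the bound $O((hW)^2)$ for one hidden layer of product units can be replaced by $O(W\log(h+L))$. This is the optimal order $W\log h$ as long as $L$ is polynomial in $h$, which allows perturbations and failure probabilities that are exponentially small in $h$. No restriction on the weights is needed.

Whether $O(W\log h)$ holds for every set of positive inputs remains open. By Corollary 6, a counterexample would have to consist of sets whose tolerance to input errors is doubly exponentially small in the number of points per weight.
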